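# The Peak Amplitude of Universal Linear Least Squares Predictors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The largest output of a linear least squares predictor of order $p$ is determined for scalar individual sequences that start from rest and are bounded by $A$. It is shown that the universal sequential predictor never exceeds $(2^p-1)A$, whatever the data length, the regularization or the conditioning of the data. The batch predictor obeys the same bound for $p\ge2$, and the bound $5A/4$ for $p=1$. The key fact is that a least squares filter is minimum phase whenever its accumulated loss exceeds $4^{p-1}A^2$. None of these constants can be lowered. For each data length and regularization, the peak output plus $A$ is found within a factor polynomial in $p$. Finally, for a bounded sequence in bounded i.i.d. noise, the worst-case probability that an unregularized fit of fixed order is unstable has exponent equal to the min-entropy of the noise.

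***Index Terms*—** Prediction, least squares, minimum phase, individual sequences, noise

## 1. INTRODUCTION

Suppose that a sequence $z[1],z[2],\dots$ with $|z[t]|\le A$ is to be predicted from its $p$ most recent samples. The universal predictor of Singer, Kozat and Feder [2], which is the forecaster of [3, 4] applied to lagged samples, does this with logarithmic regret relative to the regularized batch predictor. Zeitler and Singer [1] study both predictors when $z[t]=x[t]+v[t]$ is a noisy version of the sequence of interest. The noise then multiplies the predictions in the loss, so their analysis needs bounds on the predictions themselves.

For $p=1$, the sequential prediction stays in $[-A,A]$ [2]. The batch prediction need not, and is bounded in [1] by $A(1+A^2/\delta)$, where $\delta$ is the regularization parameter. For general $p$, the sample covariance matrices are assumed in [1] to have eigenvalues at least $\lambda_\infty>0$, and both predictions are bounded by $p^2A^3/\lambda_\infty$. These bounds diverge as $\delta$ or $\lambda_\infty$ tends to zero.

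In this paper, we ask how large the predictions can actually be when only boundedness is assumed. With arbitrary regressors there is no bound independent of the data length $n$. Indeed, $n-1$ scalar regressors equal to $(n-1)^{-1/2}$ with unit labels, followed by a unit regressor, give the prediction $\sqrt{n-1}/(2+\delta)$. Accordingly, analyses that need bounded outputs clip them, as in [5], and sublinear regret bounds free of conditioning are impossible in two or more dimensions [6]. For data from a marginally stable system, Ghai et al. [7] bound the one-step errors of online least squares, but under adversarial disturbances their bound grows with $n$.

For lagged samples, we show that the supremum of the sequential prediction is exactly $(2^p-1)A$. We also show that, up to factors polynomial in $p$, the dependence on $n$ and $\delta$ is described by

$$K_p(s)=\left(\frac{2}{1+s^{-1/p}}\right)^{p},\qquad s=\frac{nA^2+\delta}{A^2+\delta}.\tag{1}$$

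This function tends to $2^p$ for long records and to $\sqrt s$ for high orders.

The closest classical result concerns the autocorrelation method. Its filter is always minimum phase [8], so the bound $(2^p-1)A$ is immediate for it. Prewindowed filters, which are the ones used in [1, 2], and covariance-method filters can be unstable [8, 9], with arbitrarily large coefficients. We find the exact level of loss above which this cannot happen.

The proofs borrow three known ideas. Reflecting roots is a standard way to prove the minimum phase property [10], and the effect of one reflection on partial energies is the energy-delay identity [11]. The use of reflection coefficients to bound $\ell_1$ norms follows Cybenko [12]. Our extremal filters are the Geronimus polynomials [13].

## 2. PEAK AMPLITUDE OF LEAST SQUARES PREDICTORS

Let $z[1],\dots,z[n]$ be a real record with $|z[t]|\le A$, and let $z[t]=0$ for $t\le0$. For a polynomial $q(\zeta)=\sum_{i=0}^pq_i\zeta^i$, write $(qz)[t]=\sum_iq_iz[t-i]$. Norms of polynomials are norms of their coefficient vectors. For $\delta\ge0$, define

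$$G(q)=\sum_{t=1}^n|(qz)[t]|^2+\delta\|q\|_2^2 .$$

We regard $G$ as a Hermitian form on complex polynomials.

The *batch filter* $a(\zeta)=1-\sum_{i=1}^pw_i\zeta^i$ minimizes $G$ over real $q$ with $q(0)=1$. Its residual is $e=az$, its prediction at time $t\le n$ is $z[t]-e[t]$, and its loss is $E=G(a)$. If the minimizer is not unique, which requires $\delta=0$, any minimizer may be used, since all give the same predictions. We write $a=\prod_{i=1}^p(1-r_i\zeta)$ and call the $r_i$ its *modes*. The filter is *minimum phase* if all $|r_i|<1$, and *unstable* otherwise.

With $\mathbf z[k]=[z[k],\dots,z[k-p+1]]^T$, the *sequential prediction* of $z[n]$ in [1, 2] is

$$\mathbf z[n-1]^T\Big(\sum_{k=1}^{n-1}\mathbf z[k]\mathbf z[k]^T+\delta I\Big)^{-1}\sum_{k=1}^{n-1}z[k]\,\mathbf z[k-1],$$

with a pseudoinverse if necessary. This is the batch prediction at time $n$ for the record $z[1],\dots,z[n-1],0$.

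Let $A\,S_p(n,\delta)$ be the supremum of the magnitude of the sequential prediction over all records of length $n$. Let $A\,B_p(n,\delta)$ be the same supremum for the batch predictions at all times $t\le n$. Then $S_p\le B_p$. Both are nondecreasing in $n$, because zeros can be prepended to a record. Replacing $z$ by $z/A$ and $\delta$ by $\delta/A^2$, **we take $A=1$ in all proofs.**

Two identities are used repeatedly. For $\deg f\le p-1$,

$$G(f)-G(\zeta f)=|(fz)[n]|^2.\tag{2}$$

The normal equations say that $a$ is $G$-orthogonal to $\zeta,\dots,\zeta^p$. If $a=(1-r\zeta)f$, then $f=a+r\zeta f$ is an orthogonal sum, and (2) gives

$$E+(|r|^2-1)\,G(\zeta f)=|(fz)[n]|^2.\tag{3}$$

### 2.1. Scalar Linear Prediction

We first settle the case treated in Lemma 1 of [1].

**Theorem 1.** *For all $n$ and $\delta\ge0$, $B_1(n,\delta)\le5/4$. The bound is approached as $n\to\infty$ and $\delta\to0$.*

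Thus the scalar batch predictor overshoots the range of the data by at most one quarter, even without regularization.

*Proof:* Let $u=|wz[t-1]|$, and suppose $u>1$. Then $|w|\ge u>1$. After replacing $z[k]$ by $(-1)^kz[k]$ if necessary, we have $w>1$. Put $\gamma=\sqrt{w^2-1}$. Taking $f=1$ in (3) and dropping the terms in $\delta$,

$$\sum_{k=1}^n\big(e[k]^2+\gamma^2z[k-1]^2\big)\le1.\tag{4}$$

Let $c=\gamma/(w+\gamma)=\gamma w-\gamma^2$. Minimizing over $x$ shows that $(y-wx)^2+\gamma wx^2\ge cy^2$. Hence the $k$th term of (4) is at least $c(z[k]^2-z[k-1]^2)$. Use this for $k<t$, keep the term $k=t$, and drop the rest, to obtain

$$e[t]^2+\gamma w\,z[t-1]^2\le1.$$

Since $|e[t]|\ge u-1$, it follows that $u(1+\gamma/w)\le2$. Since $w\ge u$, we have $\gamma/w\ge\sqrt{1-u^{-2}}$. Therefore $u+\sqrt{u^2-1}\le2$, that is, $u\le5/4$.

For the record $2^{-(n-2)},\dots,\frac14,\frac12,1,1$, the last prediction equals $w$, which tends to $(5/3)/(4/3)=5/4$. ∎

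### 2.2. Pth-order Linear Prediction

The following theorem answers our question for every order.

**Theorem 2.** *For all $n$ and $\delta\ge0$,*

$$S_p(n,\delta)\le2^p-1\quad(p\ge1),\qquad B_p(n,\delta)\le2^p-1\quad(p\ge2).$$

*For every fixed $\delta\ge0$, both bounds are approached as $n\to\infty$.*

No eigenvalue condition is needed. Moreover, the gap between the batch and sequential suprema occurs only at order one.

A minimum phase filter has small coefficients. To prove Theorem 2, we show that every other batch filter has a small residual.

**Theorem 3.** *For all $n$, $p$ and $\delta\ge0$, an unstable batch filter has $E\le4^{p-1}A^2$. For $\delta=0$ and every $p$, the constant $4^{p-1}$ cannot be lowered.*

Note that $E$ is the total loss and is not divided by $n$. The proof rests on the following lemma.

**Lemma 1.** *Let $q$ be real, with $q(0)=1$ and degree at most $p$. Let $r_1,\dots,r_m$ be its modes of modulus greater than one, and put $\beta=\prod_{i\le m}|r_i|^{-2}$. Let $b$ be obtained from $q$ by replacing each of these modes by $1/\bar r_i$. Then $b$ is real, $b(0)=1$, and*

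$$G(b)\le\beta\,G(q)+(1-\beta)\,4^{p-1}A^2 .$$

*Proof:* The replaced modes are closed under conjugation, so $b$ is real. Expanding the squares and using (2), for any complex $\alpha$ and $\deg f\le p-1$,

$$G\big((1-\bar\alpha\zeta)f\big)-G\big((\alpha-\zeta)f\big)=(1-|\alpha|^2)\,|(fz)[n]|^2.\tag{5}$$

Put $\alpha_i=1/r_i$, and let $h$ be the product of the other $p-m$ factors of $q$. Then

$$h\prod_i(\alpha_i-\zeta)=\Big(\prod_i\alpha_i\Big)q,\qquad h\prod_i(1-\bar\alpha_i\zeta)=b.$$

Passing from the first product to the second one factor at a time, (5) gives

$$G(b)-\beta G(q)=\sum_{j=1}^m(1-|\alpha_j|^2)\,|(f_jz)[n]|^2,\qquad f_j=h\prod_{i<j}(1-\bar\alpha_i\zeta)\prod_{i>j}(\alpha_i-\zeta).$$

Let $y_i=(1+|\alpha_i|^2)/2$ and $d_i=(1-|\alpha_i|^2)/2$. The $\ell_1$ norm is submultiplicative, so

$$|(f_jz)[n]|^2\le\|f_j\|_1^2\le4^{p-m}\prod_{i\ne j}(1+|\alpha_i|)^2\le4^{p-1}\prod_{i\ne j}y_i .$$

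The lemma now follows from

$$\sum_j2d_j\prod_{i\ne j}y_i\le\prod_i(y_i+d_i)-\prod_i(y_i-d_i)=1-\beta .\qquad∎$$

*Proof of Theorem 3:* Suppose some mode has modulus greater than one. Apply Lemma 1 to $q=a$. Optimality gives $E\le G(b)\le\beta E+(1-\beta)4^{p-1}$ with $\beta<1$, so $E\le4^{p-1}$. Otherwise all modes lie in the closed unit disc and one has $|r|=1$. Then (3) gives $E\le\|f\|_1^2\le4^{p-1}$.

For sharpness, let $\delta=0$ and $0<\epsilon<1$, and put $f=(1+\zeta)^{p-1}$. Consider a record made of impulses of height at most one and total energy $\tau$, each followed by $p$ zeros, and then the ramp $y[t]=t/J$, $1\le t\le J$. Its form is

$$H(q)=\tau\|q\|_2^2+\sum_{t=1}^J(qy)[t]^2 .$$

Let $E(\tau)=\min_{r\in\mathbb R}H((1-r\zeta)f)$. This function is continuous and at least $\tau$, and the choice $r=1$ shows that $E(0)\le4^{p-1}/J$. Also $(fy)[J]\to2^{p-1}$ as $J\to\infty$. We can therefore fix $J$ and $\tau>0$ with

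$$4^{p-1}-\epsilon<E(\tau)<(fy)[J]^2 .$$

As in (3), the minimizing $r$ satisfies $(r^2-1)H(\zeta f)=(fy)[J]^2-E(\tau)>0$. Hence $|r|>1$, which settles $p=1$.

For $p\ge2$, we add data that force the factor $f$. Take a smooth $\varphi\not\equiv0$ with $|\varphi|\le1$ and compact support in $(0,1)$. Prepend $L^{2p-4}$ copies of the block $(-1)^t\varphi(t/L)$, $1\le t\le L$, each followed by $p$ zeros. The filter $(1+\zeta)^j$ maps this block to

$$(-1)^tL^{-j}\big(\varphi^{(j)}(t/L)+O(1/L)\big).$$

The functions $\varphi,\varphi',\dots,\varphi^{(p)}$ are linearly independent, because $\varphi$ has compact support. So for $q=\sum_j\gamma_j(1+\zeta)^j$ and large $L$, the new data add to $H(q)$ a term lying between two positive constant multiples of

$$\sum_{j=0}^p\gamma_j^2\,L^{2(p-1-j)-1},$$

with constants independent of $q$ and $L$.

The new batch filters $a_L$ therefore have loss at most $E(\tau)+O(1/L)$. They are bounded, since $\tau>0$, and their coefficients $\gamma_j$ with $j\le p-2$ tend to zero. Every limit point is thus a multiple of $f$ with constant term one and $H\le E(\tau)$. By strict convexity it equals $(1-r\zeta)f$. Hence $a_L\to(1-r\zeta)f$ and the losses tend to $E(\tau)$. For large $L$, the filter $a_L$ is unstable and has loss above $4^{p-1}-\epsilon$. ∎

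The upper bound in Theorem 3 uses boundedness of the last $p$ samples only. It also holds for the covariance method, where the sum in $G$ starts at $t=p+1$. There (2) holds with "$\le$", which is all that the argument needs.

*Proof of the bounds in Theorem 2:* If $a$ is minimum phase, then $\|w\|_1=\|a\|_1-1\le2^p-1$, which bounds every prediction. Otherwise $|e[t]|\le\sqrt E\le2^{p-1}$ for all $t\le n$. A sequential prediction equals $-e[n]$ for a record ending in zero, and $2^{p-1}\le2^p-1$. A batch prediction is at most $1+2^{p-1}$ in magnitude, which is at most $2^p-1$ when $p\ge2$. ∎

To show that these bounds are approached, we use the Levinson recursion

$$a_0=c_0=1,\qquad a_j=a_{j-1}+\kappa_j\zeta c_{j-1},\qquad c_j=\zeta c_{j-1}+\kappa_ja_{j-1},\tag{6}$$

with $\kappa_j\in(-1,1)$. Write $\int$ for the average over the unit circle. We need two standard facts [8, 13].

- **(L1)** For every real positive definite Toeplitz form $T$ on polynomials of degree at most $p$, there are $\kappa_1,\dots,\kappa_p$ such that $c_0,\dots,c_p$ are $T$-orthogonal and $T(a_j)=T(c_j)=T(1)\prod_{i\le j}(1-\kappa_i^2)$.
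- **(L2)** For any $\kappa_1,\dots,\kappa_p$, we have $\int|a_p|^{-2}=\prod_j(1-\kappa_j^2)^{-1}$.

Take all $\kappa_j$ equal to some $\kappa\in(0,1)$. Then $a_p$ has degree $p$ and nonnegative coefficients with sum $(1+\kappa)^p$. The next two lemmas are quantitative because Section 2.3 also uses them.

**Lemma 2.** *Every mode of this $a_p$ satisfies $|r|\le1-\eta$, where $\eta=(1-\kappa)^2/(16p^3)$.*

*Proof:* Put $\rho=\sqrt{1-\kappa^2}$. By the Cayley–Hamilton theorem, (6) gives $a_{j+1}=(1+\zeta)a_j-\rho^2\zeta a_{j-1}$. Let $\xi^2=1/r$. Since $a_p$ has no zero in $[0,\infty)$, $\xi$ is not real. The numbers $\psi_j=a_j(\xi^2)/(\rho\xi)^j$ satisfy $\psi_0=1$, $\psi_p=0$ and

$$\rho\psi_1=\xi^{-1}+\kappa\xi,\qquad \rho(\psi_{j+1}+\psi_{j-1})=(\xi+\xi^{-1})\psi_j\quad(1\le j<p).$$

Multiply these equations by $\bar\psi_0$ and $\bar\psi_j$ respectively, and add. The left side is real, so taking imaginary parts gives

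$$1-|r|=\frac{1-\kappa}{\sum_{j<p}|\psi_j|^2}>0.\tag{7}$$

We may assume $|r|\ge1/4$. Then $1<|\xi|\le2$ and $|\psi_1|\le3/\rho$. Choose $\lambda$ with $|\lambda|\ge1$ and $\lambda+\lambda^{-1}=(\xi+\xi^{-1})/\rho$. The recurrence gives $\psi_{j+1}-\lambda\psi_j=\lambda^{-j}(\psi_1-\lambda)$, so

$$|\psi_j|\le|\psi_{j+1}|+|\psi_1|+1 .$$

Starting from $\psi_p=0$, we get $|\psi_j|\le4p/\rho$. Substitute this in (7) and use $\rho^2\ge1-\kappa$. ∎

**Lemma 3.** *Let $A=1$, $\delta\ge0$ and $0<\kappa<1$, and put $\nu=\big(\frac{1+\kappa}{1-\kappa}\big)^p$. Some record has a sequential prediction of magnitude $(1+\kappa)^p-1$. If $\kappa\le1-1/(2p)$, its length can be taken to be at most $C_0p^9(1+\delta)\nu$, where $C_0\ge1$ is an absolute constant.*

*Proof:* Write $a=a_p$ and $K=(1+\kappa)^p$. The record will end with the block $y[0],\dots,y[p]=1,\dots,1,0$. We choose the earlier samples so that $a$ is the batch filter. The last prediction is then $1-K$, and it is a sequential prediction because the record ends in zero.

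Let $d(\zeta)=\sum_{t=0}^p(ay)[t]\zeta^t$, so that $\|d\|_1\le(p+1)K$. On the unit circle define

$$\Phi=\frac{\Lambda-|d|^2}{|a|^2}-\delta,\qquad\Lambda=\big((p+1)^2+1+2\delta\big)K^2 .$$

This function is real and even. Since $|a|\le K$, we have $\Phi\ge1+\delta$.

We first realize $\Phi$ by bounded data. Put $R=1+\eta/2$, and use the submultiplicative norm $\|F\|_R=\sum_j|F_j|R^{|j|}$ on Fourier series. Lemma 2 gives $\|1/a\|_R\le(2/\eta)^p$. Using $K\le2^p$, $p+1\le2^p$ and $R\le2$,

$$\|\Phi+\delta\|_R\le\big(\Lambda+(p+1)^2K^2R^{2p}\big)(2/\eta)^{2p}\le(1+\delta)(32/\eta)^{2p}.$$

Let $L=\lceil6p\,\eta^{-1}\ln(32/\eta)\rceil\ge p$. Since $\ln R\ge\eta/3$, the Fourier coefficients of $\Phi$ with $|j|>L$ have absolute sum at most $1+\delta$. The partial sum of degree $L$ is therefore nonnegative. By the Fejér–Riesz theorem it equals $|g|^2$ for a real polynomial $g$ of degree at most $L$.

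Let $M=\lceil\|g\|_2^2\rceil$. The record consists of $M$ copies of the $L+1$ coefficients of $g/\sqrt M$, each copy followed by $p$ zeros, and then the block $y$. All samples lie in $[-1,1]$. For $\deg q\le p$, the copies contribute $\int|q|^2|g|^2=\int|q|^2\Phi$ to $G(q)$.

We now check the normal equations. The power series $d/a$ agrees with $y$ through degree $p$. For $1\le i\le p$, the last block therefore contributes

$$\sum_{t=0}^p(ay)[t]\,y[t-i]=\int d\;\overline{\zeta^id/a}=\int\frac{|d|^2}{|a|^2}\,a\,\bar\zeta^{\,i}$$

to the $G$-inner product of $a$ and $\zeta^i$. The whole inner product is

$$\int\Big(\Phi+\delta+\frac{|d|^2}{|a|^2}\Big)a\,\bar\zeta^{\,i}=\Lambda\int\overline{\zeta^i/a}=0,$$

because $1/a$ is analytic on the closed disc. Thus $a$ is the batch filter.

The length of the record is $M(L+1+p)+p+1$. By (L2),

$$\|g\|_2^2=\int\Phi\le\Lambda(1-\kappa^2)^{-p}\le2(p+1)^2(1+\delta)\nu.$$

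If $\kappa\le1-1/(2p)$, then $\eta\ge1/(64p^5)$ and $L=O(p^7)$, which gives the stated length. ∎

Letting $\kappa\to1$ in Lemma 3, and using monotonicity in $n$, completes the proof of Theorem 2.

### 2.3. Records of Finite Length

We next determine how the peak depends on the length and the regularization.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $n,p\ge1$ and $\delta\ge0$, with $K_p(s)$ as in (1),*

$$c\,p^{-9/2}K_p(s)\;\le\;1+S_p(n,\delta)\;\le\;1+B_p(n,\delta)\;\le\;5p\,K_p(s).$$

To interpret the theorem, write

$$K_p(s)=\Big(1+\tanh\frac{\ln s}{2p}\Big)^p=\sqrt s\,\Big(\cosh\frac{\ln s}{2p}\Big)^{-p}.\tag{8}$$

Fix $\delta$ and let $n\to\infty$. If $(\ln n)/p\to\alpha\in(0,\infty)$, the $p$th roots of $S_p$ and $B_p$ tend to $2/(1+e^{-\alpha})$. If $p/\ln n\to\infty$ and $p=n^{o(1)}$, both peaks are $n^{1/2+o(1)}$. So an order slightly more than logarithmic already gives the exponent of arbitrary regressors.

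By (8), on $s\ge1$ the function $K_p(s)$ increases and $K_p(s)^2/s$ decreases, both starting from one.

*Proof of the upper bound:* We may assume $z\not\equiv0$. Extend the record by zeros, and let $T$ be defined like $G$ but with the sum over all $t$. Then $T$ is a positive definite Toeplitz form, and

$$T(q)-p\|q\|_1^2\le G(q)\le T(q).\tag{9}$$

Apply (L1). Put $T_j=T(c_j)$ and $\nu=\prod_{j\le p}\frac{1+|\kappa_j|}{1-|\kappa_j|}$. Then $T_0\le n+\delta$ and $E\le G(a_p)\le T_p$.

By (6), $\|c_j\|_1\le\prod_{i\le j}(1+|\kappa_i|)$, so $\|c_j\|_1^2/T_j\le\nu/T_0$. Expanding $q$ in the orthogonal basis $c_j$ and applying the Cauchy–Schwarz inequality,

$$\|q\|_1^2\le(p+1)\frac{\nu}{T_0}\,T(q).\tag{10}$$

The numbers $\theta_j=\operatorname{artanh}|\kappa_j|$ sum to $\frac12\ln\nu$, and $\ln(1+\tanh\theta)$ is concave. Hence

$$\frac{\nu T_p}{T_0}=\prod_j(1+|\kappa_j|)^2\le K_p(\nu)^2.\tag{11}$$

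Put $D=2(p+1)(p+\delta)$, so that $T_0/D\le s$. There are two cases.

If $\nu\le T_0/D$, then (9) and (10) give $G\ge T/2$, so $T(a)\le2T_p$. By (10) and (11),

$$e[t]^2\le\|a\|_1^2\le2(p+1)K_p(s)^2 .$$

If $\nu>T_0/D$, put $\nu'=\max(1,T_0/D)\le\min(\nu,s)$. By (11) and monotonicity,

$$E\le T_p\le T_0K_p(\nu')^2/\nu'\le DK_p(s)^2 .$$

Also $E\ge e[t]^2+\delta\|a\|_2^2\ge e[t]^2\big(1+\frac{\delta}{p+1}\big)$. Therefore $e[t]^2\le2(p+1)^2K_p(s)^2$.

In both cases $|e[t]|\le\sqrt2(p+1)K_p(s)$. Hence $1+B_p\le2+\sqrt2(p+1)K_p(s)\le5pK_p(s)$. ∎

*Proof of the lower bound:* Put $\nu_0=s/(2C_0p^9)$. If $\nu_0\le1$, then $K_p(s)\le\sqrt s\le\sqrt{2C_0}\,p^{9/2}$, and the claim follows from $S_p\ge0$.

Otherwise $s>2$, so $n/(1+\delta)\ge s-1\ge s/2$. Apply Lemma 3 with

$$\kappa=\min\Big\{\tanh\frac{\ln\nu_0}{2p},\;1-\frac1{2p}\Big\}.$$

The record has length at most $C_0p^9(1+\delta)\nu_0\le n$. Hence

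$$1+S_p(n,\delta)\ge\min\Big\{K_p(\nu_0),\;\Big(2-\frac1{2p}\Big)^p\Big\}.$$

The first term is at least $K_p(s)\sqrt{\nu_0/s}=K_p(s)/\sqrt{2C_0p^9}$. The second is at least $\frac342^p\ge\frac34K_p(s)$. ∎

### 2.4. Noisy Observations

We return to the observation model of [1]. Let $z[t]=x[t]+v[t]$, where $x$ is an individual sequence with $|x[t]|\le A_x$, $A_x>0$, and the $v[t]$ are i.i.d. with $|v[t]|\le A_v$. Theorems 1–4 apply to every realization with $A=A_x+A_v$. Theorem 3 also determines how rarely the fitted model is unstable.

**Theorem 5.** *Fix $p$ and the noise law, and let $\mu=\max_c\mathrm P\{v[1]=c\}$. Let $U_n(\delta)$ be the supremum over $x$ of the probability that a batch filter is unstable. Then, with $\ln0=-\infty$,*

$$\lim_{n\to\infty}\frac1n\ln U_n(0)=\lim_{n\to\infty}\frac1n\ln\sup_{\delta\ge0}U_n(\delta)=\ln\mu .$$

The exponent depends on neither the order nor the signal-to-noise ratio. For noise without atoms, such as the uniform noise simulated in [1], the probability decays faster than any exponential.

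*Proof:* Suppose $a$ is unstable. Theorem 3 and Lemma 1 give a real $b$ with $b(0)=1$, $\|b\|_1\le2^p$ and $G(b)\le4^{p-1}$. Round $b_1,\dots,b_p$ toward zero to multiples of $1/(p\sqrt n)$. This changes each filter output by at most $1/\sqrt n$, so the rounded filter $q$ satisfies

$$\sum_{t\le n}(qz)[t]^2\le(2^{p-1}+1)^2\le4^p.$$

It belongs to a fixed set of at most $(2^{p+1}p\sqrt n+1)^p$ polynomials.

For fixed $q$ with $q(0)=1$, the output $(qz)[t]$ is $v[t]$ plus a function of the earlier noise. For $\theta>0$, let $m(\theta)=\sup_c\mathrm E\,e^{-\theta(v[1]-c)^2}$. Successive conditioning, the Chernoff bound and a union bound give, for every $\delta\ge0$,

$$U_n(\delta)\le(2^{p+1}p\sqrt n+1)^p\;e^{\theta4^p}\,m(\theta)^n .$$

For each $h>0$,

$$m(\theta)\le\sup_c\mathrm P\{|v[1]-c|\le h\}+e^{-\theta h^2}.$$

By compactness, the supremum decreases to $\mu$ as $h\to0$. Letting $n\to\infty$, then $\theta\to\infty$, then $h\to0$ proves the upper bound.

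For the lower bound, let $\mu>0$, $\delta=0$ and $n>p$, and let $v_0$ be an atom of mass $\mu$. Choose $c$ with $|c|<A_x$ and $c+v_0\ne0$. Set $x[t]=c$ for $t<n$ and $x[n]=c+\epsilon(c+v_0)$, with $\epsilon>0$ small enough that $|x[n]|\le A_x$.

With probability $\mu^n$, every noise sample equals $v_0$. The record is then a nonzero multiple of $1,\dots,1,1+\epsilon$. The normal equation for lag $p$ gives $\sum_iw_i=1+\epsilon/(n-p)$. Thus $a(1)<0<a(0)$, so $a$ has a real mode greater than one. Hence $U_n(0)\ge\mu^n$. ∎

## 3. CONCLUSION

When a bounded scalar sequence is predicted from its own past, neither regularization nor an eigenvalue condition is needed to keep the universal and batch least squares predictions bounded. Either the fitted filter is minimum phase, or its total loss is at most $4^{p-1}A^2$. This alternative gives the exact peak amplitudes and the exact instability exponent in bounded i.i.d. noise. For a given record length, the peak follows (1) up to a factor polynomial in the order; the true size of that factor is left open.

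## 4. REFERENCES

[1] G. C. Zeitler and A. C. Singer, "Universal linear least-squares prediction in the presence of noise," *Proc. IEEE Workshop on Statistical Signal Processing*, 2007.

[2] A. C. Singer, S. S. Kozat and M. Feder, "Universal linear least squares prediction: upper and lower bounds," *IEEE Trans. Inf. Theory*, vol. 48, no. 8, 2002.

[3] V. Vovk, "Competitive on-line statistics," *Int. Statist. Rev.*, vol. 69, 2001.

[4] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, vol. 43, 2001.

[5] D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi, "High-probability risk bounds via sequential predictors," arXiv:2308.07588, 2023.

[6] F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628, 2026.

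[7] U. Ghai, H. Lee, K. Singh, C. Zhang and Y. Zhang, "No-regret prediction in marginally stable systems," *Proc. COLT*, 2020.

[8] J. Makhoul, "Linear prediction: a tutorial review," *Proc. IEEE*, vol. 63, no. 4, 1975.

[9] P. Stoica and A. Nehorai, "On stability and root location of linear prediction models," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 35, 1987.

[10] L. Pakula and S. Kay, "Simple proofs of the minimum phase property of the prediction error filter," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 31, 1983.

[11] E. A. Robinson, *Random Wavelets and Cybernetic Systems*, Griffin, 1962.

[12] G. Cybenko, "The numerical stability of the Levinson–Durbin algorithm for Toeplitz systems of equations," *SIAM J. Sci. Stat. Comput.*, vol. 1, 1980.

[13] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*, American Mathematical Society, 2005.
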